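# Sharp Limits on Tuning the Square-Root Leave-$m$-Out CMI Bounds for Permutation-Invariant Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Frey, Kuijper and Zhu recently introduced conditional mutual information (CMI) generalization bounds with two free parameters: the number $m$ of held-out samples and the number $k$ of blocks. We determine how much tuning these parameters can gain, for hypothesis-based CMI and permutation-invariant algorithms with $n$ training samples. We prove that the CMI of a block is at least $\frac{\max(n,m)}{k}\log_2\frac{n+m}{\max(n,m)}$ times the individual-sample CMI, and that this constant is the best possible for every $(n,m,k)$. Hence, for losses in $[0,1]$, their integrated square-root bound improves on the individual-sample CMI bound by a factor of at most $2\sqrt{\log 2}\approx1.665$. We also show that neither this bound nor its single-supersample version improves on the earlier bound of Dong et al. by more than $\sqrt{2\log2}\approx1.177$. Both factors are sharp. For the linear bound that holds under interpolation, no $m\ge n$ gains anything over the individual-sample version, whereas an intermediate $m$ can gain a factor $(1+o(1))\log n$ and no more.

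## I. Introduction

The generalization error of a learning algorithm is the gap between its loss on fresh data and its loss on the training data. It can be bounded by the mutual information (MI) between the hypothesis and the training set [2], [3], or by the individual mutual information (IMI) between the hypothesis and one sample [4]. Both quantities may be infinite. The CMI framework [5] avoids this by hiding the training set in a larger supersample and measuring how well the hypothesis identifies it.

The supersample can be built in several ways. The individually conditional individual mutual information (ICIMI) bound [6], [7] compares one training sample with one fresh sample. The leave-one-out (LOO) bound [8], [9] hides one fresh sample among all $n$ training samples. The SICIMI bound of Dong et al. [10] sharpens the ICIMI bound by conditioning on a single supersample.

Lu et al. [1] placed these constructions in one family, in which $m$ fresh samples are mixed with the training data in $k$ blocks. They propose to minimize the resulting bounds over $(m,k)$. They regard this search as intractable for the block bound, and they show numerically that some choices beat the earlier bounds. This leaves open how large the benefit can be, and for which parameters.

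We answer this question for permutation-invariant algorithms. Our contributions are as follows.

- We find the best constant in the comparison between the CMI of a block and the ICIMI, for every $(n,m,k)$ (Theorem 3). It gives the largest possible gain of each integrated square-root block bound over the ICIMI bound. The supremum over $(m,k)$ is $2\sqrt{\log2}$ (Corollary 1).
- We show that these bounds and their single-supersample versions gain at most $\sqrt{2\log2}$ over the SICIMI bound, and that this factor is sharp (Theorems 4 and 5).
- We give an example in which an intermediate $m$ asymptotically attains the largest gain against the MI, IMI, ICIMI and LOO bounds at once. For interpolating algorithms and the corresponding linear bound, the largest gain grows to $(1+o(1))\log n$ (Propositions 1 and 2).

Section II fixes the setting and Section III reviews the bounds of interest. Sections IV and V treat the block and single-supersample bounds. Section VI treats interpolation and shows that the restriction on the form of the bounds is needed. Section VII concludes, and the proofs are in the appendices.

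## II. Preliminaries

### A. Notations

All spaces are standard Borel, $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. We write $D(\cdot\|\cdot)$ for the KL divergence, $H(p)$ for the binary entropy, and $I^z$ for mutual information conditioned on a realization $z$. For $\theta\in(0,1)$ and $R=\theta P+(1-\theta)Q$, the weighted Jensen–Shannon divergence and the triangular discrimination are

$$\mathrm{JS}_\theta(P,Q)=\theta D(P\|R)+(1-\theta)D(Q\|R),\qquad \Delta(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ}.$$

### B. Problem Formulation

An algorithm maps $Z_{[n]}\sim\mu^{\otimes n}$ to a possibly random hypothesis $W$. The loss $\ell$ takes values in $[0,1]$. With $Z'\sim\mu$ a fresh sample, put

$$L_\mu=\mathbb E\,\ell(W,Z'),\qquad \overline{\mathrm{gen}}=L_\mu-\frac1n\sum_{i=1}^n\mathbb E\,\ell(W,Z_i).$$

The following assumption, which is Assumption 1 of [1], is in force throughout.

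**Assumption 1.** The conditional law of $W$ given $Z_{[n]}$ is unchanged by permuting the samples.

Any algorithm satisfies it once its input is randomly shuffled, and shuffling does not change $\overline{\mathrm{gen}}$.

**Definition 1 (Block experiment).** Let $0\le b\le n$, $c\ge0$ and $N=b+c$. Draw $\hat Z_{[N]}\sim\mu^{\otimes N}$ and, independently, a uniform subset $U\subseteq[N]$ of size $b$. Train the algorithm on $\hat Z_U$ together with $n-b$ further independent samples. Define

$$J(b,c):=I(W;U\mid\hat Z_{[N]}).$$

In the partitioned leave-$m$-out setting [1, Definition 5], $k$ divides $n$ and $m$, and each of the $k$ blocks has the law of this experiment with

$$b=n/k,\qquad c=m/k.$$

The ICIMI is $J(1,1)$ and the LOO-CMI is $J(n,1)$. We also use the notation

$$M=\max(b,c),\qquad \theta=\frac{n}{n+m},\qquad \rho=\frac MN=\max(\theta,1-\theta),\qquad \eta=\frac{\log(1/\rho)}{1-\rho}.$$

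Note that $\eta>1$, and that $\eta\to1$ as $\rho\to1$. Unless other arguments are shown, $\mathrm{JS}_\theta$ and $\Delta$ are evaluated at

$$P:=P_{W,Z_1},\qquad Q:=P_W\otimes\mu .$$

## III. Review of Related Results

### A. The Leave-$m$-Out Bounds

Under Assumption 1 the square-root bounds of [1] take the following form.

**Theorem 1 (Block bound [1, Theorem 7]).** We have

$$\overline{\mathrm{gen}}\le B_{m,k}:=\sqrt{\frac{CN}{2bc}\,J(b,c)},\qquad C=\begin{cases}N/M,&\min(b,c)=1,\\[2pt] \frac{N}{N-1}\cdot\frac{M}{M-1},&\text{otherwise.}\end{cases}$$

Here $B_{n,n}=\sqrt{2J(1,1)}$ is the ICIMI bound and $B_{1,1}$ is the LOO bound.

Given $\hat Z_j=z$ and $U$, the law of $W$ is $P_{W|Z_1=z}$ if $j\in U$, and $P_W$ otherwise. Hence $I^{\hat Z_j=z}(W;U)=\mathrm{JS}_\theta(P_{W|Z_1=z},P_W)$, which does not depend on $k$.

**Theorem 2 (Single-supersample bounds [1, Theorem 9]).** We have $\overline{\mathrm{gen}}\le\tilde S_m\le S_m$, where

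$$\tilde S_m:=\mathbb E_{z\sim\mu}\sqrt{\frac{\mathrm{JS}_\theta(P_{W|Z_1=z},P_W)}{2\theta(1-\theta)}},\qquad S_m:=\sqrt{\frac{\mathrm{JS}_\theta}{2\theta(1-\theta)}}.$$

The choice $m=n$ gives the disintegrated and integrated SICIMI bounds [10]. The quantity $S_m$ also appears as the $\alpha$-Jensen–Shannon bound of Aminian et al. [11].

### B. Known Comparisons

Zhou et al. [6, Lemma 3] showed that $J(1,1)\le I(W;Z_1)$, and Dong et al. [10] showed that $S_n\le B_{n,n}$. For a finite hypothesis space, $J(b,c)\to I(W;Z_{[b]})$ as $c\to\infty$ [1]. For MI and for the paired supersample, subsets of size one give the smallest square-root bounds [12]. The choice of block size is studied for MAC-Bayes bounds in [13].

The chain-rule argument behind such results gives $J(b,c)\ge\min(b,c)J(1,1)$; see Lemma 4. This already limits the gain over the ICIMI bound to a factor of $2$. As we show next, its constant is optimal only when $m=n$.

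## IV. A Sharp Lower Bound for the Block CMI

### A. Main Result

**Theorem 3.** Under Assumption 1, for every $\mu$ and all $1\le b\le n$ and $c\ge1$,

$$J(b,c)\ \ge\ M\log_2\!\Big(\frac NM\Big)\,J(1,1).\tag{1}$$

For each fixed $(n,b,c)$, the constant cannot be increased.

The proof is in Appendix B. It follows the increments of $J(b,c)$ as fresh samples are added one at a time. For $c\le b$ we bound each increment below in terms of the next one. For $c>b$ we bound it below by a multiple of $\Delta$, using the independence of the fresh samples. The two ranges have different extremal algorithms.

**Example 1 (Revealing a member).** Let $\mu=\mathrm{Unif}[0,1]$ and $\epsilon\in(0,1]$. With probability $\epsilon$, the algorithm outputs a uniformly chosen training sample. Otherwise it outputs an independent draw from $\mu$. Then

$$J(b,c)=\frac{\epsilon b}{n}\log\frac Nb,\tag{2}$$

so (1) is an equality whenever $c\le b$.

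**Example 2 (Revealing a non-member).** Let $\mu=\mathrm{Unif}[K]$ with $K>n$. The algorithm outputs a uniformly chosen value that does not occur in the training set. As $K\to\infty$,

$$J(b,c)=\frac cK\log\frac Nc+O(K^{-2}),\tag{3}$$

so (1) is asymptotically an equality whenever $c\ge b$.

### B. Special Cases

Since $\frac N{bc}M\log\frac NM=\eta$, Theorem 3 translates directly into a statement about the bounds.

**Corollary 1.** For every $(n,m,k)$,

$$\sup\frac{B_{n,n}}{B_{m,k}}=\sqrt{\frac{4\log2}{C\eta}},$$

where the supremum is over data distributions and permutation-invariant algorithms with $B_{n,n}>0$. Consequently

$$\frac{B_{n,n}}{2\sqrt{\log2}}\ \le\ \inf_{m,k}B_{m,k}\ \le\ B_{n,n},\tag{4}$$

and the constant on the left is optimal for every $n$.

Indeed, $C\eta>1$ always, and $C\eta\to1$ as $m\to\infty$. The lower bound in (4) remains valid if the factor $C$ in $B_{m,k}$ is replaced by $1$. Table I lists some values.

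**Table I. Largest possible gain over the ICIMI bound**

| $(m,k)$ | Bound | $\sup B_{n,n}/B_{m,k}$ |
|---|---|---|
| $(n/2,n/2)$ | leave-one-fold-out | $1.233$ |
| $(n,1)$, $n\to\infty$ | leave-$n$-out | $\sqrt2\approx1.414$ |
| $(1,1)$, $n\to\infty$ | LOO | $2\sqrt{\log2}\approx1.665$ |
| $m\to\infty$ | MI limit | $2\sqrt{\log2}\approx1.665$ |

We have $J(1,c)\le I(W;U,\hat Z_{[c+1]})=I(W;Z_1)$. Letting $c\to\infty$ in (1) therefore sharpens the comparison in [6].

**Corollary 2.** $J(1,1)\le(\log2)\,I(W;Z_1)$.

The constant is optimal by Example 2, where $I(W;Z_1)=\log\frac K{K-1}$.

*Remark 1.* Theorem 3 turns any lower bound on the ICIMI of a permutation-invariant learner into a lower bound for every $(m,k)$. Lower bounds on individual-sample CMI are known, for instance, in stochastic convex optimization [14].

## V. Bounds Conditioning on a Single Supersample

The SICIMI bound is a stronger baseline than the ICIMI bound. We first compare it with the other members of its own family.

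**Theorem 4.** Under Assumption 1, for all $n$ and $m$,

$$S_m\ge\sqrt{\frac{\eta}{2\log2}}\;S_n,\qquad \tilde S_m\ge\sqrt{\frac{\eta}{2\log2}}\;\tilde S_n .$$

For each $(n,m)$, the constant is optimal in both inequalities.

The block bounds obey the same limit, uniformly in the parameters. Unlike Theorem 3, the next result uses the particular factor $C$ of Theorem 1.

**Theorem 5.** Under Assumption 1, $B_{m,k}\ge S_n/\sqrt{2\log2}$ for all $(n,m,k)$. Hence

$$\frac{\tilde S_n}{\sqrt{2\log2}}\ \le\ \inf_{m,k}\min\{B_{m,k},S_m,\tilde S_m\}\ \le\ \tilde S_n .$$

For every $n$, the constant is optimal for each of the three families separately.

Thus optimizing over all of these bounds lowers the SICIMI bound by less than $15.1\%$. The optimized integrated bounds are also determined, up to a small factor, by a single divergence.

**Corollary 3.** Under Assumption 1,

$$\sqrt{\frac{\Delta}{4\log2}}\ \le\ \inf_{m,k}\min\{B_{m,k},S_m\}\ \le\ \sqrt{\Delta\log2}.$$

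If $W$ is the mean of real samples with positive variance and finite kurtosis $\beta$, then $\Delta\ge1/(2n-1+\beta)$.

In the Bernoulli example of [1], $\overline{\mathrm{gen}}=2p(1-p)/n$. Corollary 3 shows that $B_{m,k}$ and $S_m$ are $\Omega(n^{-1/2})$ there, however $m$ and $k$ depend on $n$. The proofs for this section are in Appendix C.

## VI. Extensions

### A. Interpolating Algorithms

An algorithm is interpolating if $\ell(W,Z_i)=0$ almost surely for all $i$. In this case the square root can be removed. The bound (5) below is the routine extension to general $(m,k)$ of the bounds in [5] and [8, Theorem 2.1]. Theorem 3 determines how its members compare.

**Proposition 1.** For an interpolating algorithm satisfying Assumption 1,

$$L_\mu\le F_{m,k}:=\frac{J(b,c)}{c\log(N/c)}.\tag{5}$$

If $m\ge n$, then $F_{n,n}\le F_{m,k}$. If $m\le n$, then

$$F_{n,n}\le\frac{m\log(1+n/m)}{n\log(1+m/n)}\,F_{m,k}\le\big(1+\log(n+1)\big)F_{m,k}.$$

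### B. An Example Favoring Intermediate $m$

In Examples 1 and 2 the largest gains occur at $m=1$ and $m\to\infty$, which correspond to bounds that predate [1]. The next example shows that the new intermediate range can be strictly better than both.

**Example 3.** Let $\mu=\mathrm{Unif}[0,1]$, let $\lambda\in\{0,1\}$, and let $n$ be large. Independently of the data, the algorithm chooses one of three modes. It outputs the mode together with:

1. the whole training set, with probability $p_1=\lambda/(n\log n)$;
2. the parity of the number of training samples in $[0,\frac12]$, with probability $p_2=(\log n)^2/n$;
3. a uniformly chosen training sample, with the remaining probability $p_3$.

The loss is $1$ if the mode is 1 and $z$ lies outside the stored set. It is $0$ otherwise. The algorithm interpolates, and $L_\mu=p_1$.

**Proposition 2.** In Example 3, let $m=\lceil(\log n)^3\rceil$ and $n\to\infty$.

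1. If $\lambda=0$, each of the square-root MI, IMI, LOO and ICIMI bounds is at least $(2\sqrt{\log2}-o(1))B_{m,1}$. Moreover, $\min\{F_{1,1},F_{n,n}\}\ge(1-o(1))F_{m,1}\log n$.
2. If $\lambda=1$, then $F_{m,1}\le(2+o(1))L_\mu$. In contrast, $F_{1,1}$ and all $F_{m',k'}$ with $m'\ge n$ are at least $(1-o(1))L_\mu\log n$.

### C. Bounds with the Exact Cumulant Generating Function

Lu et al. also give the more general bound [1, Theorem 6]

$$\overline{\mathrm{gen}}\le G_{m,k}:=\inf_{t>0}\frac{J(b,c)+\mathbb E\,\psi(t)}{t}.$$

Here $\psi$ is the cumulant generating function, given $\hat Z_{[N]}$, of the average test loss minus the average training loss on the block. It is computed with $W$ and $U$ drawn independently from their conditional laws. No analogue of Corollary 1 holds for this form.

**Proposition 3.** For every $n\ge2$, the ratio $G_{n,n}/G_{1,1}$ is unbounded over learning problems with a permutation-invariant algorithm and a loss in $\{0,1\}$.

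The proofs for this section are in Appendix D.

## VII. Conclusions

For permutation-invariant algorithms, we determined the best constant relating each partitioned leave-$m$-out CMI to the individual-sample CMI. Tuning the square-root bounds of Theorems 1 and 2 gains at most $\sqrt{2\log2}$ over the SICIMI bound, so it cannot change a rate of decay. For the linear bound under interpolation, tuning can gain a logarithmic factor, and only with $m<n$. Our results do not cover disintegrated block bounds or bounds evaluated on losses.

## Appendix A. Prerequisite Lemmas

Let $N\ge3$ and $r=N-1$. For a probability vector $q$ on $[N]$, put

$$x_j=Nq_j-1,\qquad \chi(q)=\frac1N\sum_jx_j^2,\qquad D(q)=\sum_jq_j\log(Nq_j).$$

The first lemma compares $D$ with $\chi$. The extremal vectors in its proof are those of the entropy versus index-of-coincidence diagram of Harremoës and Topsøe [15].

**Lemma 1.** (a) If $\chi(q)<r$, then

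$$\frac{D(q)}{\log(1+1/r)}\le\frac{-\log(1-\chi(q)/r)}{-\log(1-1/r^2)}.$$

(b) Let $N=b+c$ with $b\ge1$ and $c\ge2$, and put $\gamma=c\log\frac Nc-(c-1)\log\frac{N-1}{c-1}$. Then $\gamma\ge0$, and $\max_jq_j\le1/c$ implies

$$D(q)\ge\gamma\,\frac{cr}{b^2}\,\chi(q).$$

*Proof.* Let $\varphi(x)=(1+x)\log(1+x)$, so that $D(q)=\frac1N\sum_j\varphi(x_j)$. Put $s=\sqrt{r\chi(q)}$. We may assume $s>0$. Since $\sum_jx_j=0$, the Cauchy–Schwarz inequality gives $N\chi(q)\ge x_j^2(1+1/r)$. That is, $|x_j|\le s$ for all $j$.

The vector with $x=(t,-t/r,\dots,-t/r)$ has $\chi=t^2/r$ and divergence

$$g(t)=\frac{\varphi(t)+r\varphi(-t/r)}N .$$

We have $g(0)=g'(0)=0$, and

$$g''(t)=\frac1N\Big(\frac1{1+t}+\frac1{r-t}\Big),\qquad \frac{g(t)}{t^2}=\int_0^1(1-v)\,g''(tv)\,dv.\tag{6}$$

For nonzero $t\in(-1,r)$, let $p_t$ be the quadratic that agrees with $\varphi$ at $t$ and is tangent to $\varphi$ at $-t/r$. The interpolation remainder is

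$$\varphi(x)-p_t(x)=\tfrac16\varphi'''(\xi)(x-t)(x+t/r)^2 .$$

Since $\varphi'''<0$, we have $\varphi\ge p_t$ on $[-1,t]$ and $\varphi\le p_t$ on $[t,\infty)$. The average $\frac1N\sum_jp_t(x_j)$ is affine in $\chi(q)$. It equals $p_t(0)$ at $\chi=0$ and $g(t)$ at $\chi=t^2/r$. Thus

$$\frac1N\sum_jp_t(x_j)=\frac{s^2}{t^2}\,g(t)+\Big(1-\frac{s^2}{t^2}\Big)p_t(0).\tag{7}$$

Taking $t=\pm s$ yields

$$D(q)\ge g(s)\ \text{ if }s<r,\qquad D(q)\le g(-s)\ \text{ if }s<1.\tag{8}$$

(a) Put $L(s)=-\log(1-s^2/r^2)$ and note that $g(-1)=\log(1+1/r)$. We must show that $D(q)/g(-1)\le L(s)/L(1)$.

If $s\ge1$, Jensen's inequality gives $D(q)\le\log(1+s^2/r)\le s^2g(-1)$, whereas $L(s)\ge s^2L(1)$.

Now let $s<1$. By (6), the function $A(s)=g(-s)/s^2$ is convex, because $g''$ is convex. Its endpoint values satisfy

$$\frac{A(0)}{A(1)}=\frac1{2r\log(1+1/r)}\le\frac1{4\log(3/2)}<\frac58 .$$

Hence $A(s)/A(1)\le1-\frac38(1-s)$.

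Next let $E(s)=L(s)/s^2=\sum_{i\ge0}\frac{s^{2i}}{(i+1)r^{2i+2}}$. Using $E(1)\ge r^{-2}$, $1-s^{2i}\le2i(1-s)$ and $r\ge2$, we get

$$1-\frac{E(s)}{E(1)}\le(1-s)\sum_{i\ge1}\frac{2i}{i+1}4^{-i}\le(1-s)\Big(\frac14+\frac1{12}+2\sum_{i\ge3}4^{-i}\Big)=\frac38(1-s).$$

So $A(s)/A(1)\le E(s)/E(1)$, and (8) proves (a).

(b) Let $t=b/c$. Then $x_j\le t\le(r-1)/2$ for all $j$, and substitution gives $g(t)=\gamma/c$. In particular $\gamma\ge0$. The claim is that $D(q)\ge s^2g(t)/t^2$.

If $s\le t$, this follows from (8) and (6), because $g''$ decreases on $[0,(r-1)/2]$. If $s>t$, use $\varphi(x_j)\ge p_t(x_j)$ and (7). The last term of (7) is then nonnegative, because $p_t(0)\le\varphi(0)=0$. ∎

The next lemma is an instance of the functional domination method [16]. For a convex $f$ and laws $P,Q$ with densities $p,q$, let

$$D_f(P\|Q)=\int_{q>0}q\,f(p/q)+f'(\infty)\,P(q=0).$$

The divergence $\mathrm{JS}_\theta$ has the generator

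$$f_\theta(x)=\theta x\log x-(1-\theta+\theta x)\log(1-\theta+\theta x).$$

**Lemma 2.** Suppose that $f(1)=f'(1)=0$ and $f''(x)=\frac{w(x)}{x(1+x)}$, where $w$ is positive, bounded, continuous and quasi-concave on $(0,\infty)$. Then, for any two laws $P$ and $Q$,

$$D_f(P\|Q)\ge\min\{f(0),f'(\infty)\}\,\frac{2\,\mathrm{JS}_{1/2}(P,Q)}{\log2}.$$

*Proof.* The function $f_*=2f_{1/2}$ corresponds to $w\equiv1$, and $f_*(0)=f_*'(\infty)=\log2$. Let $\alpha=\min\{f(0),f'(\infty)\}/\log2$. We have

$$f(0)=\int_0^1\frac{w(x)}{1+x}\,dx,\qquad f'(\infty)=\int_1^\infty\frac{w(x)}{x(1+x)}\,dx.$$

So $\alpha$ is the smaller of two weighted averages of $w$, one over $(0,1)$ and one over $(1,\infty)$. The interval $\{w\ge\alpha\}$ therefore contains points on both sides of $1$.

On this interval $G=f-\alpha f_*$ is convex with $G(1)=G'(1)=0$, so $G\ge0$ there. To the left of the interval, $G$ is concave and $G(0)\ge0$. To the right, $G$ is concave and $G'(\infty)\ge0$, so $G$ is nondecreasing. Hence $f\ge\alpha f_*$ everywhere. ∎

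From now on $P=P_{W,Z_1}$ and $Q=P_W\otimes\mu$. Put $h=\frac{dP-dQ}{dP+dQ}\in[-1,1]$, so that

$$\Delta=\mathbb E_Ph-\mathbb E_Qh=\mathbb E_Ph^2+\mathbb E_Qh^2.\tag{9}$$

In the block experiment we write $X=(W,\hat Z_{[N]})$. Since $U$ is independent of $\hat Z_{[N]}$, we have $J(b,c)=I(X;U)$.

**Lemma 3.** $\ \Delta/4\le\mathrm{JS}_{1/2}\le J(1,1)\le2\,\mathrm{JS}_{1/2}\le\Delta\log2$.

*Proof.* The outer inequalities are due to Topsøe [17]. They hold because $\mathrm{JS}_{1/2}$ is the integral, against $(P+Q)/2$, of

$$\log2-H\Big(\frac{1+h}2\Big)=\sum_{i\ge1}\frac{h^{2i}}{2i(2i-1)}\in\Big[\frac{h^2}2,\ h^2\log2\Big].$$

For $b=c=1$ we have $I(W,\hat Z_j;U)=\mathrm{JS}_{1/2}$ for $j=1,2$, which gives the second inequality. Also, $W$ is independent of $U$, and $\hat Z_1,\hat Z_2$ are independent given $(W,U)$. Therefore

$$J(1,1)=I(\hat Z_1,\hat Z_2;U\mid W)\le\sum_{j=1}^2I(\hat Z_j;U\mid W)=2\,\mathrm{JS}_{1/2}.\qquad∎$$

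**Lemma 4.** Let $b,c\ge1$ and $R=(bP+cQ)/N$. Let $V$ be drawn uniformly from $[N]\setminus U$, independently of $X$ given $U$. Then:

(a) $J(b,c)-J(b,c-1)=I(X;V)\ge D(Q\|R)$;

(b) $J(b,c)-J(b-1,c)\ge D(P\|R)$;

(c) $J(b,b)\ge bJ(1,1)$.

*Proof.* (a) The chain rule gives $I(X;U)=I(X;U,V)=I(X;V)+I(X;U\mid V)$. Given $V=v$, the sample $\hat Z_v$ is independent of everything else, and the other positions form the $(b,c-1)$ experiment. So $I(X;U\mid V)=J(b,c-1)$.

The map $(X,V)\mapsto(W,\hat Z_V)$ sends $P_{X,V}$ to $Q$ and $P_X\otimes P_V$ to $R$. Data processing gives the inequality.

(b) Repeat the argument with a uniform element of $U$ in place of $V$. After conditioning on this position, discard the sample there. This can only reduce the information, and it leaves the $(b-1,c)$ experiment.

(c) Let $\Pi$ be a uniform perfect matching between $U$ and its complement, recorded as unordered pairs. Then $I(X;U)=I(X;U,\Pi)\ge I(X;U\mid\Pi)$. Given $\Pi$, the set $U$ is described by $b$ independent fair bits, one for each pair. The information in $X$ about independent bits is at least the sum of the informations about each bit. Keeping only $W$ and the relevant pair bounds each term below by $J(1,1)$. ∎

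## Appendix B. Proofs in Section IV

Fix $b\ge1$ and put $\delta_c=J(b,c)-J(b,c-1)$, where $J(b,0)=0$. In the $(b,c)$ experiment, let $q_j=\Pr(V=j\mid X)$. The variable $V$ is uniform on $[N]$, and $q_j=\Pr(j\notin U\mid X)/c$. By Lemma 4(a),

$$\delta_c=\mathbb E\,D(q),\qquad\max_jq_j\le1/c.\tag{10}$$

### A. Proof of (1) for $c\le b$

We first show that, for every $c\ge2$,

$$\frac{\delta_c}{\log\frac N{N-1}}\le\frac{\delta_{c-1}}{\log\frac{N-1}{N-2}}.\tag{11}$$

The argument exploits the distinctness of two sampled positions, as entropic proofs of the Kruskal–Katona theorem do [18]. Its dual form compares the second symmetric mean with a power mean. We recall sharp inequalities of that kind from the literature on means (see [19]) and claim no novelty for the dual form.

Let $V'$ be uniform on $[N]\setminus(U\cup\{V\})$, and let $\pi_{ij}=\Pr(V=i,V'=j\mid X)$. This array vanishes on the diagonal, and both of its marginals equal $q$. Given $V$, the index $V'$ is a uniform test position in a $(b,c-1)$ experiment. Hence

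$$\delta_{c-1}=I(X;V'\mid V)=\mathbb E\sum_{i\ne j}\pi_{ij}\log\frac{r\pi_{ij}}{q_i}.$$

Subtract $\delta_c=\mathbb E\sum_{i\neq j}\pi_{ij}\log(Nq_j)$ and apply the log-sum inequality. Since $N\sum_{i\ne j}q_iq_j=r-\chi(q)$, we obtain

$$\delta_{c-1}-\delta_c=\mathbb E\sum_{i\ne j}\pi_{ij}\log\frac{r\pi_{ij}}{Nq_iq_j}\ge\mathbb E\Big[-\log\Big(1-\frac{\chi(q)}r\Big)\Big]\ge\frac{-\log(1-1/r^2)}{\log(1+1/r)}\,\delta_c .$$

The last step is Lemma 1(a). Rearranging gives $\delta_{c-1}\log(1+1/r)\ge-\delta_c\log(1-1/r)$, which is (11).

The ratio $J(b,c)/\log\frac{b+c}b$ is a weighted average of the first $c$ terms of the sequence $\delta_j/\log\frac{b+j}{b+j-1}$. This sequence is nonincreasing by (11), so the ratio is nonincreasing in $c$. For $c\le b$, Lemma 4(c) now gives

$$J(b,c)\ge\log_2\!\Big(\frac Nb\Big)J(b,b)\ge b\log_2\!\Big(\frac Nb\Big)J(1,1).$$

### B. Proof of (1) for $c>b$

We claim that

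$$\mathbb E\,\chi(q)\ge\frac{b^2}{cr}\,\Delta.\tag{12}$$

Let $h_j=h(W,\hat Z_j)$ and $\bar h=\frac1N\sum_jh_j$. Then $\mathbb E\,h_V=\mathbb E_Qh$ and $\mathbb E\,\bar h=(b\,\mathbb E_Ph+c\,\mathbb E_Qh)/N$. By (9) and $\sum_jx_j=0$,

$$\frac bN\Delta=\mathbb E[\bar h-h_V]=-\mathbb E\,\frac1N\sum_jx_j(h_j-\bar h).$$

The Cauchy–Schwarz inequality gives

$$\frac{b^2\Delta^2}{N^2}\le\mathbb E\,\chi(q)\cdot\frac1N\,\mathbb E\sum_j(h_j-\bar h)^2.\tag{13}$$

To bound the last factor, condition on $(W,U)$. Let $e$ and $\sigma_1^2$ be the conditional mean and variance of $h_j$ at a training position. Let $\sigma_0^2$ be its conditional variance at a test position.

The conditional mean at a test position is $-e$. Indeed, $P$ and $Q$ have the same $W$-marginal, so for every bounded function $\phi$ of $w$,

$$\int\phi\,h\,d(P+Q)=\int\phi\,d(P-Q)=0.$$

It follows from (9) that $\mathbb E[\sigma_1^2+\sigma_0^2+2e^2]=\Delta$.

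Given $(W,U)$, the test samples are independent of each other and of the training samples. Whatever the dependence among the training samples, this gives

$$\mathbb E\Big[\Big(\sum_jh_j\Big)^2\,\Big|\,W,U\Big]\ge c\sigma_0^2+(c-b)^2e^2 .$$

Since $\sum_j(h_j-\bar h)^2=\sum_jh_j^2-\frac1N(\sum_jh_j)^2$, we get

$$\mathbb E\Big[\sum_j(h_j-\bar h)^2\,\Big|\,W,U\Big]\le b\sigma_1^2+\frac{cr}N\sigma_0^2+\frac{4bc}Ne^2\le\frac{cr}N\big(\sigma_1^2+\sigma_0^2+2e^2\big).$$

The last step uses $2b\le r$ and $N\le2c$, both of which follow from $c>b$. Thus $\mathbb E\sum_j(h_j-\bar h)^2\le cr\Delta/N$, and (13) yields (12).

Combining (10), Lemma 1(b) and (12), we have for every $c>b$

$$\delta_c\ge\Big(c\log\frac{b+c}c-(c-1)\log\frac{b+c-1}{c-1}\Big)\Delta .$$

The coefficients are nonnegative and telescope. Summing from $b+1$ to $c$, and then using Lemmas 4(c) and 3, gives

$$J(b,c)\ge J(b,b)+\Big(c\log\frac Nc-b\log2\Big)\Delta\ge c\log_2\!\Big(\frac Nc\Big)J(1,1).$$

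### C. Calculations for Examples 1 and 2

In Example 1, the output coincides with an entry of the block with probability $\epsilon b/n$. If $W=\hat Z_j$, the posterior of $U$ is uniform over the sets containing $j$. These form a fraction $b/N$ of all sets. If there is no coincidence, the posterior is uniform over all sets. This proves (2).

In Example 2, symmetry shows that $W$ is uniform on the values outside $\hat Z_U$, given $(\hat Z_{[N]},U)$. Suppose that the $N$ entries are distinct. The likelihood ratio of $P_{W|\hat Z_{[N]},U}$ to $P_{W|\hat Z_{[N]}}$ is then $N/c$ on the $c$ test values, and $1$ outside the block. So

$$I^{\hat Z_{[N]}}(W;U)=\frac c{K-b}\log\frac Nc .$$

A repeated entry has probability $O(1/K)$. In that case the information is at most $\log\frac K{K-b}=O(1/K)$. This proves (3) and completes the proof of Theorem 3. ∎

## Appendix C. Proofs in Section V

### A. Proof of Theorem 4

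For the generator $f_\theta$ we have

$$w(x)=\frac{\theta(1-\theta)(1+x)}{1-\theta+\theta x},\qquad f_\theta(0)=(1-\theta)\log\frac1{1-\theta},\qquad f_\theta'(\infty)=\theta\log\frac1\theta .$$

The function $w$ is nondecreasing for $\theta\le\frac12$ and nonincreasing for $\theta\ge\frac12$. So it is quasi-concave, and the smaller of the two endpoint values is $\rho\log(1/\rho)$. Lemma 2 gives, for any pair of laws,

$$\frac{\mathrm{JS}_\theta}{2\theta(1-\theta)}\ge\frac{\eta}{2\log2}\cdot2\,\mathrm{JS}_{1/2}.$$

Applying this to $(P,Q)$, and to $(P_{W|Z_1=z},P_W)$ for each $z$, proves both inequalities.

In Example 1, $P_W=\mu$ and $P_{W|Z_1=z}=\tau\delta_z+(1-\tau)\mu$, where $\tau=\epsilon/n$ and $\delta_z$ is the point mass at $z$. Therefore

$$\mathrm{JS}_\theta(P_{W|Z_1=z},P_W)=\tau f_\theta'(\infty)+f_\theta(1-\tau)=\tau\theta\log\frac1\theta+O(\tau^2).$$

In Example 2,

$$\mathrm{JS}_\theta(P_{W|Z_1=z},P_W)=\frac{f_\theta(0)}K+\frac{K-1}Kf_\theta\Big(\frac K{K-1}\Big)=\frac{1-\theta}K\log\frac1{1-\theta}+O(K^{-2}).\tag{14}$$

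Neither expression depends on $z$, so $\tilde S_m=S_m$ in both examples. Letting $\epsilon\to0$ when $m\le n$, and $K\to\infty$ when $m\ge n$, shows that the constant is optimal. ∎

### B. Proof of Theorem 5

We must prove that

$$J(b,c)\ge\frac{bc}{CN}\cdot\frac{2\,\mathrm{JS}_{1/2}}{\log2}.\tag{15}$$

Summing parts (b) and (a) of Lemma 4 gives

$$J(b,c)\ge\sum_{j=1}^bD\Big(P\,\Big\|\,\frac{jP+cQ}{j+c}\Big),\qquad J(b,c)\ge\sum_{j=1}^cD\Big(Q\,\Big\|\,\frac{bP+jQ}{b+j}\Big).\tag{16}$$

The function $t\mapsto D(P\|(1-t)P+tQ)$ is convex, nonnegative and zero at $t=0$, so it is nondecreasing. The terms of each sum in (16) are therefore nonincreasing in $j$.

We use only (16), which is symmetric under exchanging $(b,P)$ with $(c,Q)$. We may thus assume $b\le c$.

*Case 1: either $b=1$ and $c\le2$, or $2\le b\le c\le4$.* Here $C\ge3/2>1/\log2$. With $R=(bP+cQ)/N$, (16) gives

$$\Big(\frac1b+\frac1c\Big)J(b,c)\ge D(P\|R)+D(Q\|R)=2\,\mathrm{JS}_{1/2}+2D\Big(\frac{P+Q}2\,\Big\|\,R\Big)\ge2\,\mathrm{JS}_{1/2}.$$

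This implies (15).

For the remaining cases, let $\phi_y$ be the generator of $D\big(P\|\frac{yP+cQ}{y+c}\big)$, normalized so that $\phi_y(1)=\phi_y'(1)=0$. Explicitly,

$$\phi_y(x)=x\log\frac{(y+c)x}{c+yx}-\frac{c(x-1)}{y+c},$$

so that

$$\phi_y''(x)=\frac{c^2}{x(c+yx)^2},\qquad\phi_y(0)=\frac c{y+c},\qquad\phi_y'(\infty)=\log\frac{y+c}y-\frac c{y+c}.$$

Each function $w$ below is a positive affine function divided by a positive convex function, and is therefore quasi-concave.

*Case 2: $b=1$ and $c\ge3$.* Put $t=c/N\ge3/4$, so that $bc/(CN)=t^2$. Apply Lemma 2 to $\phi_1$, for which $w(x)=c^2(1+x)/(c+x)^2$. We have $\phi_1(0)=t\ge t^2$. Moreover, $\phi_1'(\infty)/t^2=\sum_{i\ge0}t^i/(i+2)$ increases with $t$, and at $t=3/4$ it equals $\frac{16}9(\log4-\frac34)>1$. This proves (15).

*Case 3: $b\ge2$ and $c\ge5$.* Here

$$\frac{bc}{CN}=\frac{b(c-1)(N-1)}{N^2}\le\frac{b(c-1)}{N+1}.$$

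By monotonicity, the first sum in (16) is at least $D_f(P\|Q)$, where $f=\int_1^{b+1}\phi_y\,dy$. Integration gives

$$w(x)=\frac{bc^2(1+x)}{(c+x)(c+(b+1)x)},\qquad f(0)=c\log\frac{N+1}{c+1}\ge\frac{bc}{N+1},$$

and $f'(\infty)=y\log(1+c/y)-\log(c+1)$, where now $y=b+1$. By Lemma 2 it remains to show that

$$T(y,c):=y\log\Big(1+\frac cy\Big)-\log(c+1)-\frac{(y-1)(c-1)}{y+c}\ge0$$

for integers $y\ge3$ and $c\ge\max(5,y-1)$. In this range,

$$\frac{\partial T}{\partial c}=\frac{(y-1)(c^2-c-y-1)}{(c+1)(y+c)^2}>0,$$

so it suffices to check the smallest $c$. For $y=3,4,5,6$, the values $T(y,5)$ exceed $0.15$, $0.11$, $0.07$ and $0.02$, respectively. For $y\ge7$, the inequality $\log(1-\frac1{2y})\ge-\frac1{2y-1}$ gives

$$T(y,y-1)\ge\Big(\log2-\frac12\Big)y-\log y+\frac34-\frac5{4(2y-1)}.$$

The right side is increasing for $y\ge7$ and exceeds $0.05$ at $y=7$. This proves (15).

The two-sided bound in the theorem follows from (15), Theorem 4 and $\tilde S_n\le S_n$.

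For optimality, take Example 2 with $m\ge n$ and let $K\to\infty$. By (3) and (14),

$$KB_{m,1}^2\to\frac{C\eta}2,\qquad KS_m^2=K\tilde S_m^2\to\frac\eta2,\qquad KS_n^2=K\tilde S_n^2\to\log2 .$$

Now let $m\to\infty$, so that $C\to1$ and $\eta\to1$. ∎

### C. Proof of Corollary 3

By Theorems 4 and 5, both $B_{m,k}^2$ and $S_m^2$ are at least $\mathrm{JS}_{1/2}/\log2$. Also $S_n^2=2\,\mathrm{JS}_{1/2}$. Lemma 3 gives the first claim.

For the second, normalize the samples to have mean $0$ and variance $1$, and let $\phi(w,z)=wz$. Then

$$\mathbb E_P\phi=\frac1n,\qquad\mathbb E_Q\phi=0,\qquad\mathbb E_P\phi^2=\frac{\beta+n-1}{n^2},\qquad\mathbb E_Q\phi^2=\frac1n .$$

The Cauchy–Schwarz inequality gives $(\mathbb E_P\phi-\mathbb E_Q\phi)^2\le\Delta\,(\mathbb E_P\phi^2+\mathbb E_Q\phi^2)$, which is the claim. ∎

## Appendix D. Proofs in Section VI

### A. Proof of Proposition 1

Let $Y$ be the number of entries of the block on which $W$ has positive loss. These positions are determined by $X$ and lie outside $U$. So the posterior of $U$ is supported on at most $\binom{N-Y}b$ sets. Since $\mathbb E\,Y\ge cL_\mu$,

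$$J(b,c)\ge\mathbb E\log\frac{\binom Nb}{\binom{N-Y}b}=\mathbb E\sum_{i=0}^{Y-1}\log\frac{N-i}{c-i}\ge cL_\mu\log\frac Nc .$$

The comparisons with $F_{n,n}=J(1,1)/\log2$ restate (1). Finally, for $x=n/m\le n$,

$$\frac{\log(1+x)}{x\log(1+1/x)}\le\Big(1+\frac1x\Big)\log(1+x)\le1+\log(n+1).\qquad∎$$

### B. Proof of Proposition 2

The mode is visible in $W$ and is independent of $(\hat Z_{[N]},U)$. Hence

$$J(b,c)=p_1\log\binom Nb+p_2\,J_{\rm par}(b,c)+p_3\frac bn\log\frac Nb,$$

where $J_{\rm par}\in[0,\log2]$ is the CMI of the parity.

Given a supersample of size $n+1$, the parity is equivalent to the indicator that the omitted sample lies in $[0,\frac12]$. So $J_{\rm par}(n,1)=\mathbb E\,H(Y/(n+1))$ with $Y\sim\mathrm{Binom}(n+1,\frac12)$, and this tends to $\log2$. Using $\binom{n+m}m\le(n+1)^m$, we obtain

$$J(1,1)=\frac{\log2+o(1)}n,\qquad J(n,1)\ge(\log2-o(1))\frac{(\log n)^2}n,\qquad J(n,m)\le(1+\lambda+o(1))\frac mn .$$

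For $(b,c)=(n,m)$ we have $C\to1$ and $\log(N/c)=(1-o(1))\log n$. Therefore

$$B_{m,1}^2\le\frac{1+\lambda+o(1)}{2n},\qquad F_{m,1}\le\frac{1+\lambda+o(1)}{n\log n}.$$

On the other hand, $nB_{n,n}^2\to2\log2$ and $nF_{n,n}\to1$, while $nB_{1,1}^2\to\infty$ and $nF_{1,1}\to\infty$. The MI and IMI bounds are infinite, because the output contains the continuous variable $Z_1$ with positive probability. Both parts follow, with Proposition 1 covering $m'\ge n$. ∎

### C. Proof of Proposition 3

Let $\mu=\mathrm{Unif}[0,1]$ and let $W$ be the training set. Let $\ell(w,z)=1$ if $w\subset[0,\epsilon]$ and $z\notin w$, and let $\ell(w,z)=0$ otherwise. The decoupled loss difference that defines $\psi$ has conditional mean zero and is at most $1$. Hence $0\le\psi(t)\le t$.

For $(m,k)=(1,1)$, the loss difference vanishes unless at least $n$ of the $n+1$ supersamples lie in $[0,\epsilon]$. Thus $\mathbb E\,\psi(t)\le(n+1)\epsilon^nt$. Letting $t\to\infty$ gives $G_{1,1}\le(n+1)\epsilon^n$.

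For $(m,k)=(n,n)$, we have $J(1,1)=\log2$. On the event $\hat Z_1\le\epsilon$, the decoupled loss difference equals $1$ with conditional probability at least $\epsilon^{n-1}/4$. So

$$\mathbb E\,\psi(t)\ge\epsilon\big(t-\log(4\epsilon^{1-n})\big).$$

For small $\epsilon$ we have $\epsilon\log(4\epsilon^{1-n})\le\log2$, and then $G_{n,n}\ge\epsilon$. The ratio is therefore at least $\epsilon^{1-n}/(n+1)$, which tends to infinity as $\epsilon\to0$. ∎
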